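\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\HS}{\mathrm{HS}}

\title{Moment Transitions of All Orders and Edge Condensation\\
in Row-Independent Gaussian Matrices\\ with Power-Law Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

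\begin{document}
\maketitle

\begin{abstract}
We consider the symmetric $N\times N$ matrix whose upper-triangular rows are
independent stationary Gaussian sequences with covariance $(1+t)^{-\gamma}/N$.
Hisakado and Kaneko proved that its fourth spectral moment has a transition at
$\gamma=1/2$. We prove that for every real $p>2$ the $p$-th absolute moment has a
transition at $\gamma=1-2/p$, with exact amplitudes on both sides and in the
critical window. The largest eigenvalue is of order $N^{(1-\gamma)/2}$ for
$\gamma<1$, is asymptotic to $\sqrt{2\log N}$ for $\gamma=1$, and has an explicit
finite limit for $\gamma>1$. Its fluctuations change at a further point
$\gamma_*\in(7/6,2)$. For $0<\gamma<\gamma_*$ they are Gaussian with an explicit
variance, and the top eigenvector has a macroscopic component along one
deterministic vector. This disproves the conjecture that the Tracy--Widom law holds
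for all $\gamma>1$. For $\gamma\ge\gamma_*$ there is no such component and the
variance is $o(1/N)$; we do not identify the limit law in that range.
\end{abstract}

\section{Introduction}

Correlations between the entries of a random matrix can alter both the bulk and the
edge of its spectrum. If they decay fast, the bulk is described by the matrix Dyson
equation (MDE), and under non-degeneracy assumptions regular edges have
Tracy--Widom (TW) fluctuations \cite{AEKS,EKS,AC}. For weaker decay there are
results on the largest eigenvalue \cite{Reker,BMP}, on limiting distributions for
stationary fields \cite{CHS}, and, by scaling arguments and simulation, on
divergent moments \cite{SM}.

Hisakado and Kaneko \cite{HK}, continuing \cite{HK0}, studied a Gaussian ensemble
with independent rows and covariance $d_t=(1+t)^{-\gamma}$ along each row. Their
main rigorous result is that the limiting fourth moment is finite exactly when
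$\gamma>1/2$, with a simple pole at the threshold and growth exponent $1-2\gamma$
below it. They conjecture that the moment of order $2k$ has threshold $(k-1)/k$
\cite[App.~C.5]{HK}, and that the largest eigenvalue is TW for every $\gamma>1$
\cite[Sec.~IV.D]{HK}. For $1/2<\gamma\le1$ they report numerical indications of a
finite edge and leave the question open.

We extend their theorem to every real order $p>2$ (Theorem~\ref{thm:mom}). The
threshold is $1-2/p$, which proves the first conjecture. We also obtain the residue
at the pole, the subcritical amplitude and the finite-size scaling function.

We then turn to the largest eigenvalue. It diverges exactly when $\gamma\le1$, and
we find its leading term for every $\gamma>0$ (Theorems~\ref{thm:long}
and~\ref{thm:short}). The second conjecture turns out to be false. There is a point
$\gamma_*\in(7/6,2)$ such that the fluctuations are Gaussian for all
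$0<\gamma<\gamma_*$. For $1\le\gamma<\gamma_*$ a positive fraction $\alpha(\gamma)$
of the top eigenvector condenses on the last $o(N)$ coordinates. For every
$\gamma>1$, $N$ times the variance of the largest eigenvalue tends to
$2(2\zeta(\gamma)-1)\alpha(\gamma)$, where $\alpha(\gamma)=0$ for
$\gamma\ge\gamma_*$.

Two earlier mechanisms are close to ours. Merlev\`ede, Najim and Tian
\cite{MNT,Tian} showed that the top eigenvalues of long-memory sample covariance
matrices are governed by a compact operator and have Gaussian fluctuations.
Section~IV is an analogue of this for the present ensemble. Lee and Schnelli
\cite{LS} found non-TW edges and partially localized eigenvectors for Wigner matrices
with an added diagonal potential. Our matrix has mean zero and constant variances.
Here the role of the potential is played by a nonlocal Schr\"odinger operator
generated by the correlations, and the main work is to prove and use its spectral
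gap. We also use the Gaussian resolvent method as in \cite{HT}, the norm bound of
\cite{BBvH,Lehner}, and the link between chaos and small variance from \cite{Cha}.

Section~II defines the ensemble and reduces the case $\gamma<1$ to a deterministic
matrix. Section~III treats the moments. Sections~IV and~V treat the edge for
$\gamma<1$ and $\gamma\ge1$, and Section~VI summarizes the regimes. Three
appendices contain the proofs deferred from Section~V.

\section{The Row-Independent Power-Law Ensemble}

\subsection{Definition and conventions}

\begin{definition}[\cite{HK}]
Fix $\gamma>0$, and put $d_t=(1+t)^{-\gamma}$ and $T=(d_{|j-k|})_{j,k\le N}$. Let
$\eta_1,\dots,\eta_N$ be independent $\mathcal N(0,T)$ vectors. Define
$S_{ij}=S_{ji}=\eta_i(j)/\sqrt N$ for $i\le j$.
\end{definition}

Let $P_i=\operatorname{diag}(0,\dots,0,\frac12,1,\dots,1)$, with $\frac12$ in
position $i$. Then $S=U+U^{\top}$, where $U$ has independent rows
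$P_i\eta_i/\sqrt N$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$,
and $v$ is a unit top eigenvector of $S$. We write $\av B=N^{-1}\Tr B$, and
$\int$ without limits for the average over $\theta\in[-\pi,\pi]$. Errors in matrix
identities are in operator norm. The constants $c,C>0$ do not depend on $N$.

We use three standard facts about a Lipschitz function $F$ of a standard Gaussian
vector $\omega$ \cite{Pisier,Cha}. These are Gaussian concentration, the
Poincar\'e inequality $\|F-\E F\|_{L^m}\le C_m\|\nabla F\|_{L^m}$ for $m\ge1$, and
\begin{equation}\label{eq:var}
\Var F=\int_0^1\E\bigl\langle\nabla F(\omega),
\nabla F(t\omega+\sqrt{1-t^2}\,\omega')\bigr\rangle\,dt,
\end{equation}
where $\omega'$ is an independent copy of $\omega$.

The sequence $d_t=\Gamma(\gamma)^{-1}\int_0^\infty s^{\gamma-1}e^{-s}e^{-st}ds$ is
a mixture of exponentials. So the spectral density
$f(\theta)=\sum_td_{|t|}e^{it\theta}$ is a mixture of Poisson kernels, and is
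positive and decreasing on $(0,\pi]$. Locally uniformly in $\gamma\in(0,1)$, the
polylogarithm expansion \cite[Prop.~11]{HK} gives
\begin{equation}\label{eq:f}
f(\theta)=c_\gamma|\theta|^{\gamma-1}+O(1),\qquad
c_\gamma=2\Gamma(1-\gamma)\sin(\pi\gamma/2).
\end{equation}
At $\gamma=1$ the singularity is logarithmic.

We shall twice need a finite-range part of $d$. For an integer $L$, let
$\tilde d_t=d_t$ for $t\ge L$ and $\tilde d_t=d_L+(L-t)(d_L-d_{L+1})$ for $t<L$.
Then
\begin{equation}\label{eq:polya}
d=d^L+\tilde d,\qquad d^L_t=0\ \ (t\ge L),\qquad \tilde d_0\le(1+\gamma)d_L .
\end{equation}
Both summands are nonnegative, nonincreasing and convex. By P\'olya's criterion both
are covariance sequences.

\subsection{Reduction to a deterministic matrix for $\gamma<1$}

Let $V=\E U^{\top}U=N^{-1}\sum_iP_iTP_i$, so that
$V_{jk}=N^{-1}(\min(j,k)+O(1))\,d_{|j-k|}$.

The Riesz projection is bounded on $L^2(w)$ for an $A_2$ weight $w$, with a bound
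depending only on the $A_2$ constant \cite{HMW}. For $0<\gamma<1$,
$f\asymp|\theta|^{\gamma-1}$ is such a weight. Since $P_i$ is the average of two
half-line cutoffs,
\begin{equation}\label{eq:riesz}
P_iTP_i\le CT,\qquad V\le CT .
\end{equation}

\begin{proposition}[Reduction]\label{prop:red}
Let $0<\gamma<1$ and $2<p<\infty$, and put $t_p=\av{T^{p/2}}^{1/p}$. Locally
uniformly in $\gamma$,
\begin{equation}\label{eq:red}
\bigl(\E\av{|S|^p}\bigr)^{1/p}=\bigl(2\av{V^{p/2}}\bigr)^{1/p}+O(t_p^{3/4}).
\end{equation}
If $t=\|T\|^{1/2}$, $\Pi=\mathbf 1(T>t)$ and $B=(I-\Pi)U\Pi$, then
\begin{equation}\label{eq:redop}
\E\|U-B\|\le Ct^{1/2},\qquad \E\|U^{\top}U-V\|\le Ct^{3/2}.
\end{equation}
\end{proposition}

\begin{proof}
For \eqref{eq:red}, define $\Pi$ and $B$ with $t=t_p\ge1$. Since $\Tr T=N$, the rank
of $\Pi$ is at most $N/t$. By \eqref{eq:riesz}, $Z=UT^{-1/2}$ has independent
Gaussian rows with covariances at most $C/N$. Put $\Xi=Z^{\top}Z-\E Z^{\top}Z$. The
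usual net argument, with Bernstein's inequality for $\Xi$, gives in every $L^m$
\[
\|Z\|+\|\Xi\|=O(1),\qquad \|\Pi Z\Pi\|+\|\Pi\Xi\Pi\|=O(t^{-1/2}).
\]
Write $\nn A_p=(\E\av{|A|^p})^{1/p}$. We have $\|T^{1/2}(I-\Pi)\|\le t^{1/2}$ and
\[
U-B=ZT^{1/2}(I-\Pi)+\Pi Z\Pi T^{1/2},\qquad U^{\top}U-V=T^{1/2}\Xi T^{1/2}.
\]
Split both sides of $\Xi$ by $\Pi$ and use H\"older's inequality. This gives
$\nn{U-B}_p\le Ct^{1/2}$ and $\nn{U^{\top}U-V}_{p/2}\le Ct^{3/2}$. The same
computation in operator norm gives \eqref{eq:redop}.

The matrix $B$ maps the range of $\Pi$ into its orthogonal complement. So the nonzero
eigenvalues of $B+B^{\top}$ are the nonzero singular values of $B$ with both signs.
Hence $\nn S_p=2^{1/p}\nn U_p+O(t^{1/2})$. Since
$\nn U_p^2=\nn{U^{\top}U}_{p/2}$, \eqref{eq:red} follows.
\end{proof}

\section{Phase Transition of the Bulk Moments}

\subsection{Spectrum of $V$}

For $0<\gamma<1$, let $K_\gamma$ be the compact operator on $L^2[0,1]$ with kernel
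\[
K_\gamma(x,y)=\min(x,y)\,|x-y|^{-\gamma},
\]
and let $\kappa_1\ge\kappa_2\ge\cdots$ be its eigenvalues. The kernel is positive
almost everywhere, so $\kappa_1$ is simple.

\begin{lemma}[Top of the spectrum]\label{lem:top}
Let $0<\gamma<1$, and identify $\mathbb R^N$ isometrically with step functions on
$[0,1]$. Then $N^{\gamma-1}V\to K_\gamma$ in norm. Moreover
$\lambda_j(V)\le C\lambda_j(T)\le C'(N/j)^{1-\gamma}$ for all $j$.
\end{lemma}

\begin{proof}
The kernels converge uniformly on $|x-y|\ge h$. By the Schur test, their parts on
$|x-y|<h$ have norm $O(h^{1-\gamma})+o(1)$. This gives the convergence.

Next split $f$ at $|\theta|=h$. This writes $T$ as a sum of two positive matrices,
one of norm $O(h^{\gamma-1})$ and one of trace $O(Nh^\gamma)$. Thus
$\lambda_j(T)\le Ch^{\gamma-1}+CNh^\gamma/j$. Take $h=j/N$ and use \eqref{eq:riesz}.
\end{proof}

\begin{lemma}[Traces at and above the threshold]\label{lem:tr}
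Let $q>1$. Let $\gamma$ be fixed in $(1-1/q,1)$, or let $\gamma=1-1/q+s/\log N$ with
$s$ fixed. Then
\[
(q+1)\av{V^q}\sim\av{T^q}\sim\frac1N\sum_{j=1}^{N-1}f(2\pi j/N)^q .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:f} and monotonicity, the last expression tends to $\int f^q<\infty$ in
the first case. In the second it is asymptotic to
\begin{equation}\label{eq:window}
\frac{c_{1-1/q}^q}{\pi}\,\frac{1-e^{-qs}}{qs}\,\log N ,
\end{equation}
where the middle factor is $1$ at $s=0$. In both cases, perturbations whose
unnormalized Schatten $q$-norm is $O(N^{1-\gamma})$ are therefore negligible.

The Hankel matrix $(d_{j+k-1})_{j,k\le N}$ is positive semidefinite, since $d$ is a
mixture of exponentials. Its trace norm is thus $O(N^{1-\gamma})$. Add
$d_{N-|j-k|}$ to each off-diagonal entry of $T$. The result is a circulant. The added
matrix consists of two triangular truncations of reflected copies of the Hankel
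matrix. Triangular truncation is bounded on the Schatten class for $1<q<\infty$
\cite{GK}, so this change is negligible.

The circulant has eigenvalues $\sum_{|t|<N}d_{|t|}e^{2\pi ijt/N}$. For $j=0$ this is
$O(N^{1-\gamma})$. For $0<j<N$, Abel summation shows that it equals
$f(2\pi j/N)+O(N^{1-\gamma}/\min(j,N-j))$. These errors have $\ell^q$ norm
$O(N^{1-\gamma})$, which proves the second relation.

For the first, cut $\{1,\dots,N\}$ into $m$ nearly equal intervals, with $m$ fixed.
By the Hankel bound, the off-diagonal blocks of each $P_iTP_i$, and hence of $V$, have
trace norm $O(N^{1-\gamma})$. Let $T^{(l)}$ be the $l$-th diagonal block of $T$. By
\eqref{eq:riesz}, the $l$-th diagonal block of $V$ lies between
$\frac{l-1}mT^{(l)}$ and $\frac{l+C}mT^{(l)}$, up to factors $1+o(1)$. The second
relation gives $\Tr (T^{(l)})^q\sim m^{-1}\Tr T^q$. Sum over $l$ and let
$m\to\infty$; the Riemann sums tend to $\int_0^1x^qdx$.
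\end{proof}

\subsection{Critical points, exponents and amplitudes}

\begin{theorem}[Moment transition of every order]\label{thm:mom}
For real $p>2$ put
\[
\mu_p(N,\gamma)=\frac1N\E\Tr|S|^p,\qquad \gamma_p=1-\frac2p,\qquad
b_p=\frac{4\,c_{\gamma_p}^{p/2}}{\pi(p+2)} .
\]
\begin{enumerate}
\item[(i)] If $0<\gamma<\gamma_p$, then $0<\Tr K_\gamma^{p/2}<\infty$ and
$\mu_p(N,\gamma)\sim2\Tr (K_\gamma^{p/2})\,N^{p(1-\gamma)/2-1}$.
\item[(ii)] For fixed $s\in\mathbb R$,
\[
\mu_p\Bigl(N,\gamma_p+\frac s{\log N}\Bigr)\sim b_p\,\frac{1-e^{-ps/2}}{ps/2}\,\log N .
\]
In particular $\mu_p(N,\gamma_p)\sim b_p\log N$.
\item[(iii)] If $\gamma>\gamma_p$, then $\mu_p(N,\gamma)$ has a finite limit
$\mu_p(\infty,\gamma)$. As $\gamma\downarrow\gamma_p$,
\[
\mu_p(\infty,\gamma)\sim\frac{2b_p}{p\,(\gamma-\gamma_p)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q=p/2$. In case (i), $q(1-\gamma)>1$. Lemma~\ref{lem:top} and dominated
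convergence give $\av{V^q}\sim N^{q(1-\gamma)-1}\sum_j\kappa_j^q$, and $t_p^p$ has the
same order. Since this diverges, the error in \eqref{eq:red} is negligible. Case (ii)
follows in the same way from Lemma~\ref{lem:tr} and \eqref{eq:window}.

For (iii), we first show that the mean spectral distribution converges weakly. For
the covariance $d^L$ this is Lemma~\ref{lem:lsd} below, whose proof does not use the
present section. By \eqref{eq:polya}, $S$ is the matrix with covariance $d^L$ plus an
independent matrix $\tilde S$ with $\E\av{\tilde S^2}=\tilde d_0$. This tends to $0$
as $L\to\infty$, so the Hoffman--Wielandt inequality gives the convergence for $d$.

Next, $\mu_{p'}(N,\gamma)$ is bounded for some $p'>p$. For $\gamma<1$ this follows from
\eqref{eq:red} and Lemma~\ref{lem:tr}. For $\gamma\ge1$, $f$ is at most a multiple of the
density with any exponent $\gamma'<1$. Adding an independent centered matrix increases
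$\mu_{p'}$, so the bound for $\gamma'$ near $1$ applies. Hence $\mu_p(N,\gamma)$
converges.

Finally, let $N\to\infty$ in \eqref{eq:red}. Uniformly for $\gamma>\gamma_p$ near
$\gamma_p$,
\[
\mu_p(\infty,\gamma)^{1/p}=\Bigl(\frac2{q+1}\int f^q\Bigr)^{1/p}
+O\Bigl(\Bigl(\int f^q\Bigr)^{3/(4p)}\Bigr).
\]
By \eqref{eq:f}, $\int f^q\sim c_{\gamma_p}^q/(\pi q(\gamma-\gamma_p))$.
\end{proof}

\begin{remark}[The case $p=4$]
Here $b_4=4/3$ and $2\Tr K_\gamma^2=\frac43B(1-2\gamma,4)$. We recover the residue
$2/3$ of \cite{HK}, and confirm the subcritical amplitude given there as an estimate.
\end{remark}

\section{Edge Distribution for $\gamma<1$}

Let $\varphi$ be the unit top eigenfunction of $K_\gamma$, and put
\[
h(x)=\int_x^1\!\!\int_x^1\frac{\varphi(y)\varphi(y')}{|y-y'|^{\gamma}}\,dy\,dy',\qquad
s_\gamma^2=\int_0^1\Bigl(\frac{h^2}{2\kappa_1}+\varphi^2h\Bigr)dx .
\]
Since $h\ge0$ and $\int_0^1h=\kappa_1$, we have $s_\gamma^2>0$.

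\begin{theorem}[Diverging Gaussian edge]\label{thm:long}
Let $0<\gamma<1$. For each fixed $j$,
$N^{-(1-\gamma)/2}\lambda_j(S)\to\sqrt{\kappa_j}$ in probability. If $w$ is the unit
top eigenvector of $V$, then $\av{w,v}^2\to\frac12$ in probability. Moreover
\[
N^{\gamma/2}\bigl(\lambda_1(S)-\E\lambda_1(S)\bigr)\xrightarrow{d}\mathcal N(0,s_\gamma^2).
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:redop}, where $t\asymp N^{(1-\gamma)/2}$. It gives
$S=B+B^{\top}+o_P(t)$ and $B^{\top}B=V+o_P(t^2)$. The first claim follows from
Lemma~\ref{lem:top}.

Since $\kappa_1>\kappa_2$, the top right and left singular vectors of $B$ are
$w+o_P(1)$ and $y+o_P(1)$, where $y=Uw/\|Uw\|$. They lie in the ranges of $\Pi$ and
$I-\Pi$. Therefore
\[
v=\pm(w+y)/\sqrt2+o_P(1),\qquad \av{w,y}=o_P(1),\qquad \|T^{1/2}y\|=o_P(t).
\]
This proves the second claim.

Put $F=\|Uw\|+\av{w,Uw}$. The differentials of $\lambda_1(S)$ and $F$ are
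$2\av{v,dU\,v}$ and $\av{w+y,dU\,w}$. By \eqref{eq:riesz}, the Gaussian gradient of
$U\mapsto\av{x,Ux'}$ has norm at most $CN^{-1/2}\|x\|\,\|T^{1/2}x'\|$. So
$\|\nabla(\lambda_1-F)\|$ is $o_P(N^{-\gamma/2})$ and is always at most
$CN^{-\gamma/2}$. By the Poincar\'e inequality, $\Var(\lambda_1-F)=o(N^{-\gamma})$.

The coordinates of $Uw$ are $N^{-\gamma/2}h_i^{1/2}\omega_i$, where the $\omega_i$ are
independent standard Gaussians and $h_i=N^{\gamma-1}\av{P_iw,TP_iw}$. The $h_i$ are
bounded. We have $w\to\pm\varphi$ in $L^2$, and $N^{\gamma-1}T$ converges in norm as in
Lemma~\ref{lem:top}. Hence $h_{\lceil Nx\rceil}\to h(x)$ and $\max_i|w_i|\to0$.
Expanding the square root,
\[
N^{\gamma/2}F=\text{const}+\sum_i\Bigl(\frac{h_i(\omega_i^2-1)}{2\sqrt{\kappa_1N}}
+w_ih_i^{1/2}\omega_i\Bigr)+o_P(1).
\]
By Lindeberg's theorem the sum converges to $\mathcal N(0,s_\gamma^2)$. Concentration
makes $N^{\gamma/2}(F-\E F)$ uniformly integrable, so we may center at the mean.
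\end{proof}

\begin{remark}
At $\gamma=0$ the kernel is $\min(x,y)$ and $\sqrt{\kappa_j}=1/(\pi(j-\frac12))$. Thus
$K_\gamma$ deforms the Volterra cascade of \cite{HK,His}.
\end{remark}

\section{Edge Distribution for $\gamma\ge1$}

\subsection{The order parameter}

For $\gamma>1$ let $\sigma=f(0)=2\zeta(\gamma)-1$. For $\gamma=1$ let
$\sigma=\sum_{|t|\le N}d_{|t|}\sim2\log N$; in that case all sums over lags are
restricted to $|t|\le N$. A hat denotes division by $\sigma$. Thus $\hat T$ has
nonnegative entries and row sums at most $1$.

\begin{definition}\label{def:J}
For $u\in[0,1]$, let $\Phi(u)=-\int\log(1-u\hat f)$ if $\gamma>1$, and $\Phi=0$ if
$\gamma=1$. Put
\[
J(u)=\int_0^ue^{2\Phi(s)-2\Phi(u)}ds,\qquad
\tau=\Bigl(\max_{[0,1]}J\Bigr)^{-1/2},\qquad
\alpha(\gamma)=\Bigl(\frac1{2J(1)}-\Phi'(1^-)\Bigr)_+ .
\]
\end{definition}

At $\gamma=1$ this gives $\tau=1$ and $\alpha=\frac12$. Appendix~C shows that
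$\Phi(1)<\infty$ and proves the following.

\begin{proposition}[A single threshold]\label{prop:thr}
There is $\gamma_*\in(7/6,2)$ such that $\alpha(\gamma)>0$ for $1\le\gamma<\gamma_*$
and $\alpha(\gamma)=0$ for $\gamma\ge\gamma_*$.
\end{proposition}

\begin{theorem}[Edge condensation]\label{thm:short}
Fix $\gamma\ge1$. Then $\lambda_1(S)/\sqrt\sigma\to\tau$ in probability, and
\[
\frac N\sigma\Var\lambda_1(S)\to2\alpha(\gamma),\qquad
\sup_{\|u\|=1}\E\av{u,v}^2\to\alpha(\gamma).
\]
If $1\le\gamma<\gamma_*$, then in addition
\[
\sqrt{N/\sigma}\,\bigl(\lambda_1(S)-\E\lambda_1(S)\bigr)
\xrightarrow{d}\mathcal N(0,2\alpha(\gamma)),
\]
and $\av{w,v}^2\to\alpha(\gamma)$ in probability for a deterministic unit vector $w$
that has mass $1-o(1)$ on the last $o(N)$ coordinates.
\end{theorem}

By convergence of types, no centering and scaling gives a TW limit when
$1\le\gamma<\gamma_*$. The rest of this section proves the theorem. We work with
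$X=S/\sqrt\sigma$.

\subsection{The Dyson equation to the right of the spectrum}

Call a matrix \emph{admissible} if it has the form
$X=N^{-1/2}\sum_i(e_i\zeta_i^{\top}+\zeta_ie_i^{\top})$, where the
$\zeta_i\sim\mathcal N(0,C_i)$ are independent, $C_i\le I$, and
\begin{equation}\label{eq:abel}
\Bigl\|\sum_ib_iC_i\Bigr\|\le2\max_k\Bigl|\sum_{i\le k}b_i\Bigr|
\qquad(b\in\mathbb R^N).
\end{equation}
Our matrix has $C_i=P_i\hat TP_i$. It satisfies \eqref{eq:abel} with constant $1$,
because the $(j,k)$ entry of the sum is $\hat d_{|j-k|}$ times a convex combination of
partial sums of $b$.

For admissible $X$ we have $\Var\Tr(XB)\le4\|B\|_\HS^2/N$. So $X$ is a
$2N^{-1/2}$-Lipschitz function of its Gaussian coordinates, in Hilbert--Schmidt norm.
Comparison with independent entries gives $\E\|X\|\le4$. The map $\cS[B]=\E XBX$
preserves positivity and is symmetric for the trace pairing. Its main part is
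\[
\cS_d[B]=\frac1N\sum_i\bigl(B_{ii}C_i+\Tr(C_iB)\,e_ie_i^{\top}\bigr),
\]
and the remainder is
$N^{-1}\sum_i(e_ie_i^{\top}B^{\top}C_i+C_iB^{\top}e_ie_i^{\top})$. We have
\begin{equation}\label{eq:Sb}
\|\cS[B]\|,\ \|\cS_d[B]\|\le4\av{|B|},\qquad
\|\cS[B]-\cS_d[B]\|\le\frac2N\|B\|_\HS .
\end{equation}
It suffices to check the first bounds for $B$ of rank one, where they follow from
Cauchy--Schwarz.

Let $\varepsilon=(2-\gamma)/40$ if $\gamma<2$ and $\varepsilon=1/40$ otherwise. Put
$\delta=N^{-1/2+\varepsilon}$ and $\bar\lambda=\E\lambda_1(X)$. We write w.o.p.\ for
``outside an event of probability $O(N^{-m})$ for every $m$''. Then
$|\lambda_1(X)-\bar\lambda|<\delta/2$ w.o.p. For $z\ge\bar\lambda+\delta$ define, by
functional calculus,
\[
G=\max(z-X,\delta/2)^{-1},\qquad M=\E G,\qquad R=\E G^2,\qquad H=\cS_d[M].
\]
Thus $\|G\|\le2/\delta$ always, and $G=(z-X)^{-1}$ w.o.p. The next lemma is proved in
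Appendix~A.

\begin{lemma}[Resolvent estimates]\label{lem:res}
Let $X$ be admissible. Let $z=z_N\ge\bar\lambda+\delta$ be bounded, and suppose that
$\av R\le K$. Then the following hold for large $N$.
\begin{enumerate}
\item[(a)] $\av{G^2}-\av R\to0$ in probability. W.o.p., $\av{G^2}\le C$ and
$\|\cS[G]-H\|\le CN^{-1/2}$.
\item[(b)] $M\ge c$, $M(z-H)=I+O(N^{-\varepsilon})$, and
$\frac12M^{-1}\le z-H\le2M^{-1}$.
\item[(c)] $(z-H)R=M+\E[(\cS[G]-H)G^2]+\E[\cS[G^2]G]+o(1)$, and
\[
\bigl\langle|R-M(I+\cS[R])M|\bigr\rangle\to0 .
\]
\item[(d)] If a deterministic $Y$ satisfies $0\le Y\le C$ and
$Y-\cS[MYM]\ge\frac14$, then $\|M\|\ge N^{-\varepsilon}/(z-\bar\lambda)$.
\end{enumerate}
\end{lemma}

For fixed $z>\limsup\bar\lambda$, $M$ and $R$ are bounded. With $Y=I+\cS[R]$, the lemma
and \eqref{eq:Sb} then give
\begin{equation}\label{eq:fixed}
M^{-1}+\cS[M]=z+o(1),\qquad Y-\cS[MYM]=I+o(1).
\end{equation}

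Now return to $C_i=P_i\hat TP_i$. Since $C_i\le P_i^2$, we have $\cS_d[B]\le\av B$ for
$B\ge0$. In other words, the map
\[
\cD[B]=\av BI-\cS_d[B]
\]
also preserves positivity. Let $\epsilon_1\le\epsilon_2\le\cdots$ be the eigenvalues of
$\cD[M]$, and let $Q_\ell$ be the projection on the last $\ell$ coordinates. Test
$\cD[M]$ on the normalized indicator of these coordinates, keeping only the terms
$M_{ii}C_i$ with $i\le N-\ell$. This gives
\begin{equation}\label{eq:test}
\epsilon_1\le\av M\sum_t\hat d_{|t|}\min(1,|t|/\ell)+\av{Q_\ell M}.
\end{equation}
Under the assumptions of Lemma~\ref{lem:res}, the last term is at most
$(K\ell/N)^{1/2}$. The choice $\ell=\lceil N/\log N\rceil$ shows that
$\epsilon_1\to0$. Since $z-H=z-\av M+\cD[M]$, part (b) yields
\begin{equation}\label{eq:constraint}
\av M\le z+o(1),\qquad\text{and}\qquad
\|M\|\le\frac2{z-\av M}\quad\text{if }z>\av M .
\end{equation}

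We also use the following bound, which combines Corollary~2.2 and Lemma~2.4 (Lehner's
formula) of \cite{BBvH}, after a shift by a multiple of $I$. Let $W=A_0+\tilde W$ be a
symmetric Gaussian matrix of size $O(N)$ with mean $A_0$. Suppose that
$\|\E\tilde W^2\|\le C$ and that the covariance matrix of its entries has norm at most
$C/N$. Then, uniformly in $A_0$ and in $Z>0$,
\begin{equation}\label{eq:lehner}
\E\lambda_1(W)\le\lambda_1\bigl(A_0+Z^{-1}+\E\tilde WZ\tilde W\bigr)
+O\bigl(N^{-1/4}(\log N)^{3/4}\bigr).
\end{equation}

\subsection{Location of the edge}

We need the limiting spectral law only as a tool, through the following relation.

\begin{lemma}[Bulk self-consistent equation]\label{lem:lsd}
Let $\gamma\ge1$. The mean spectral distribution of $X$ converges weakly to a compactly
supported law $\varrho$. For large real $z$, the function
$g(z)=\int_{\mathbb R}(z-x)^{-1}\varrho(dx)$ satisfies
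\begin{equation}\label{eq:sce}
J\bigl(g(z)/z\bigr)=z^{-2}.
\end{equation}
The same holds for any nonzero, nonnegative, summable covariance sequence, with
$\sigma=f(0)$.
\end{lemma}

\begin{proof}
For $\gamma=1$, $\E\av{X^2}=1/\sigma\to0$, so $g(z)=1/z$, while $J(u)=u$.

In the summable case fix $z\ge20$. Since $\|X\|\le5$ w.o.p.,
$\|H\|\le\|M\|\le\frac1{15}+o(1)$. Consider $A_N(k/N)=N^{-1}\sum_{i\le k}M_{ii}$ and
$B_N(k/N)=z-\av{C_kM}$. Their increments are $O(1/N)$, because $C_{k+1}-C_k$ has bounded
rank. Along a subsequence they converge uniformly to Lipschitz functions $A$ and $B$. By
summability, $z-H$ is within $o(1)$ of the matrix
$\bigl(B(j/N)\delta_{jk}-A(j/N)\hat d_{|j-k|}\bigr)$.

Such locally Toeplitz matrices, and the cutoffs $P_k$, multiply like their symbols up to
$o(N)$ in trace norm \cite{KMS}. This is immediate for finitely many lags and extends by
summability. Expanding $M=(z-H)^{-1}+o(1)$ in a Neumann series, we obtain
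\[
A'=\int\frac1{B-A\hat f},\qquad B'=\int\frac{\hat f}{B-A\hat f},\qquad
A(0)=0,\quad B(1)=z .
\]
Hence $BA'-AB'=1$. Also $\int\log(B-A\hat f)$ has derivative $B'A'-A'B'=0$. With
$u=A/B$, these facts read $B^2u'=1$ and $B=ze^{\Phi(u)-\Phi(u(1))}$. Integrating the
first over $[0,1]$ gives $z^2J(u(1))=1$, where $u(1)=\lim\av M/z\le1/300$. Since $J$ is
injective on $[0,1/300]$, the limit does not depend on the subsequence. Convergence of
the Stieltjes transforms for all $z\ge20$ proves the lemma.
\end{proof}

We have $J'=1-2\Phi'J$. For $\gamma>1$, at any zero of $J'$ in $(0,1)$ we get
$J''=-2\Phi''J<0$. So $J'>0$ up to the unique maximizer $u_*$ of $J$, and $J'<0$ after
it. Note that $\alpha=(J'(1^-)/2J(1))_+$. Thus $u_*=1$ if $\alpha>0$, and $J'(u_*^-)=0$
if $\alpha=0$.

\begin{proposition}[Edge and susceptibility]\label{prop:loc}
For $\gamma\ge1$ we have $\bar\lambda\to\tau$, and $g(z)<z$ for $z>\tau$. The limit
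$\chi=\lim_{z\downarrow\tau}(-g'(z))\in(0,\infty]$ satisfies $\alpha=1/(1+\chi)$.
\end{proposition}

\begin{proof}
Pass to a subsequence along which $\bar\lambda\to\tau'$. By \eqref{eq:constraint}, the
strictly decreasing function $u(z)=g(z)/z$ is below $1$ on $(\tau',\infty)$. So
\eqref{eq:sce} holds on this interval by analyticity. It follows that $\tau'\ge\tau$,
that $u(z)<u_*$, and, by differentiation, that
\begin{equation}\label{eq:gprime}
-g'(z)=2J(u)/J'(u)-u .
\end{equation}

Suppose $\tau'>\tau$. Then $u(z)$ stays away from $u_*$ as $z\downarrow\tau'$. By
\eqref{eq:gprime}, \eqref{eq:Sb} and \eqref{eq:constraint}, the upper limits of $\|Y\|$
and $\|M\|$ are bounded uniformly in $z\in(\tau',\tau'+1)$. Take $Z=M+hMYM$ with $h>0$.
From $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$ we get $Z^{-1}\le M^{-1}-hY+h^2YMY$. Now
\eqref{eq:fixed} and \eqref{eq:lehner} give $\tau'\le z-h+Ch^2$. This is false for small
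$h$ and $z$ close to $\tau'$. Hence $\tau'=\tau$. The formula for $\chi$ follows from
\eqref{eq:gprime} as $u\uparrow u_*$.
\end{proof}

Together with concentration, this proves the first claim of Theorem~\ref{thm:short}.

\subsection{The phase $\gamma\ge\gamma_*$}

Here $\chi=\infty$. Take $z=\tau+\kappa$ with $\kappa>0$ fixed, and put
$m_\kappa=3/(z-g(z))$. By \eqref{eq:constraint}, $\|M\|\le m_\kappa$ for large $N$. Since
$z-g(z)\ge\int_\tau^z(1-g')$, we have $\kappa m_\kappa\to0$ as $\kappa\to0$.

Because $\hat T\ge\hat f(\pi)>0$, we have $\cS_d[R]\ge c\av R$. So the ratio of the
extreme eigenvalues of $Y=I+\cS[R]$ is bounded independently of $\kappa$, for large $N$.
The map $\mathcal T[B]=\cS[MBM]$ preserves positivity, and $\mathcal T[Y]\le Y$ by
\eqref{eq:fixed}. Hence $\mathcal T^n[I]\le C$ for all $n$, with $C$ independent of
$\kappa$.

Fix $t\in[0,1)$ and a deterministic projection $Q$. The matrix
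$B=\sum_{n\ge0}t^n\mathcal T^n[Q]$ satisfies $B=Q+t\cS[MBM]$ and $\|B\|\le C/(1-t)$. Let
$X'=tX+\sqrt{1-t^2}X''$, with $X''$ an independent copy of $X$, and let $v'$ be its top
eigenvector. Apply \eqref{eq:lehner} to
\[
W=\begin{pmatrix}X&hQ\\hQ&X'\end{pmatrix},\qquad
Z=\begin{pmatrix}M&hMBM\\hMBM&M\end{pmatrix},\qquad h=\sqrt{\kappa/m_\kappa}.
\]
For small $\kappa$ we have $h\|M\|\|B\|\le\frac12$. Then $Z>0$, and
$(1+x)^{-1}\le1-x+2x^2$ for $|x|\le\frac12$ gives
\[
Z^{-1}\le\begin{pmatrix}M^{-1}&-hB\\-hB&M^{-1}\end{pmatrix}+2h^2\|B\|^2\|M\| .
\]
The off-diagonal blocks in \eqref{eq:lehner} add up to $h(Q-B+t\cS[MBM])=0$. So
$\E\lambda_1(W)\le\tau+C_t\kappa+o(1)$. On the other hand, testing $W$ on
$(v,\pm v')/\sqrt2$ gives
\[
h|\av{v,Qv'}|\le\lambda_1(W)-\tfrac12\bigl(\lambda_1(X)+\lambda_1(X')\bigr).
\]
The right side has mean at most $C_t\kappa+o(1)$ and is $CN^{-1/2}$-Lipschitz. So, for
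any family of at most $N$ projections,
$\E\max_Q|\av{v,Qv'}|\le C_t\sqrt{\kappa m_\kappa}+o(1)$. As $\kappa$ is arbitrary, this
expectation tends to $0$.

The inner product of the gradients of $\lambda_1$ at $X$ and $X'$ is
$\frac4N\sum_iv_iv_i'\av{v,C_iv'}$. By \eqref{eq:abel}, its modulus is at most
$\frac8N\max_k|\sum_{i\le k}v_iv_i'|$. Now \eqref{eq:var} and dominated convergence give
$N\Var\lambda_1(X)\to0$. The choice $t=0$, $Q=uu^{\top}$ gives
$\sup_u\E|\av{u,v}|\to0$. This proves Theorem~\ref{thm:short} for $\gamma\ge\gamma_*$.

\subsection{The phase $1\le\gamma<\gamma_*$}

Here $\chi<\infty$. Put
\[
\cL=I-\hat T,\qquad
\Lambda=\operatorname{diag}\Bigl(\frac{N-j+1/2}N\Bigr)_{j\le N},\qquad
\Delta=N^{3\varepsilon}\delta .
\]
The operator $\cL+\Lambda$ describes a long-range random walk in a linear potential.
Appendix~B compares $\cD[M]$ with it and proves the following.

\begin{lemma}[Gap of the effective operator]\label{lem:gap}
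Let $1\le\gamma<2$ and $X=S/\sqrt\sigma$. Under the assumptions of Lemma~\ref{lem:res},
for large $N$:
\begin{enumerate}
\item[(a)] $\av{M^p}\le C$ for some $p>2$;
\item[(b)] $\lambda_1(H)-\lambda_2(H)\ge\Delta$;
\item[(c)] the unit top eigenvector $w$ of $H$ satisfies $\av{w,(\cL+\Lambda)w}\to0$ and
$\max_j|w_j|\to0$.
\end{enumerate}
The constants depend only on $\gamma$, $K$ and the bound on $z$.
\end{lemma}

\emph{Step 1 (stability at $z_1=\bar\lambda+\delta$).}
Let $z_0=\tau+\kappa$, with $\kappa>0$ small and fixed. Let $K=\chi+1$ and
$Y=I+\cS[R(z_0)]$. Since $\av{R(z_0)}\to-g'(z_0)\le\chi$, there is a smallest
$z\in[z_1,z_0]$ with $\av{R(z)}\le K$. Both $M$ and $R$ decrease in $z$, so
$\av{|M(z)-M(z_0)|}\le K\kappa+o(1)$. Interpolation with Lemma~\ref{lem:gap}(a) gives
$\av{(M(z)-M(z_0))^2}\le C\kappa^c+o(1)$. By \eqref{eq:Sb} and \eqref{eq:fixed},
\begin{equation}\label{eq:stab}
Y-\cS[M(z)YM(z)]=I+O(\kappa^c)+o(1).
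\end{equation}
Test the second relation of Lemma~\ref{lem:res}(c) against $Y$ at $z$, and against $I$ at
$z_0$. Up to errors $O(\kappa^c)+o(1)$,
\[
\av{R(z)}=\av{YM(z)^2}=\av{YM(z_0)^2}=-g'(z_0).
\]
For small $\kappa$ this is strictly below $K$. By continuity, $z=z_1$. Letting
$\kappa\to0$ shows that $\av{R(z_1)}\to\chi$.

From now on $\kappa$ is fixed so that the left side of \eqref{eq:stab} is at least
$\frac12$. All matrices are evaluated at $z_1$ unless stated otherwise. Let $w$ be the top
eigenvector of $H$. Lemma~\ref{lem:res}(b),(d) and Lemma~\ref{lem:gap}(b) give
\begin{equation}\label{eq:w}
\|(z_1-H)w\|\le2N^\varepsilon\delta=o(\Delta),\qquad z_1-H\ge\Delta(I-ww^{\top}).
\end{equation}
By Lemma~\ref{lem:res}(c), Lemma~\ref{lem:gap}(a) and H\"older's inequality,
\begin{equation}\label{eq:ui}
\av{RQ}\le C\av{M^2Q}+o(1)\to0\qquad\text{whenever }0\le Q\le C,\ \av Q\to0 .
\end{equation}

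\emph{Step 2 (splitting off the condensed mode).}
By Lemma~\ref{lem:gap}(c), there is $L=o(N)$ with $L\ge N/\log N$ and $Q_Lw-w\to0$. Let
$\hat T^L$ be the Toeplitz matrix of $d^L/\sigma$. By \eqref{eq:polya},
$0\le\hat T^L\le\hat T$, and the row sums of $\hat T-\hat T^L$ tend to $0$. Put
$y=\hat T^LQ_Lw$. Then $y-w\to0$, $y$ is supported on the last $2L$ coordinates, and
$yy^{\top}\le(\hat T^L)^2\le\hat T$. So $yy^{\top}\le C_i$ for $i\le N-2L$.

Let $P=I-Q_{2L}$. We can therefore realize $X$ as
\[
X=X_0+\xi y^{\top}+y\xi^{\top},\qquad \xi\sim\mathcal N(0,P/N),
\]
where $X_0$ is independent of $\xi$ and is admissible, with covariances
$C_i^0=C_i-\mathbf 1_{i\le N-2L}\,yy^{\top}$. A subscript $0$ on $G,M,R,H,\cS,\bar\lambda$
refers to $X_0$. By Jensen's inequality $\bar\lambda_0\le\bar\lambda$, so these are
defined at $z_1$.

W.o.p., $G_0-G$ has rank at most $2$ and norm at most $2/\delta$. Hence
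$\av{|M_0-M|}=O(1/(N\delta))$ and $\E\av{(G_0-G)^2}\to0$. It follows that
$\av{R_0}\to\chi$ and that \eqref{eq:ui} holds for $R_0$. Since $\cS_0\le\cS$ on positive
matrices, also $Y-\cS_0[M_0YM_0]\ge\frac14$. Moreover
\[
H_0=H-\beta yy^{\top}+O(1/(N\delta)),\qquad \beta=\av{PM_0}\asymp1 .
\]
With \eqref{eq:w}, this gives $z_1-H_0\ge c\Delta$ and
$(z_1-H_0)w=\beta\av{y,w}y+o(\Delta)$. Consequently
\begin{equation}\label{eq:x}
x:=(z_1-H_0)^{-1}y=w/\beta+o(1),\qquad \|M_0\|\le C/\Delta .
\end{equation}
Lemma~\ref{lem:res}(d), applied to $X_0$, now shows that
$z_1-\bar\lambda_0\ge cN^{2\varepsilon}\delta$. So w.o.p.\ the window
$|z-z_1|\le2\delta$ lies to the right of the spectrum of $X_0$, and on this window
\begin{equation}\label{eq:flat}
G_0(z)=\bigl(I+O(N^{-2\varepsilon})\bigr)G_0(z_1).
\end{equation}

\emph{Step 3 (the vector $G_0y$).}
We have
\[
\tfrac12\E\|X_0w\|^2\le\frac1N\sum_i\av{w,C_i^0w}+\sum_iw_i^2\av{C_i^0}
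\le1-\av{y,w}^2+\frac{2L}N+\av{w,\Lambda w}\to0 .
\]
So \eqref{eq:ui} applies to $Q=N\cS_0[ww^{\top}]$, and
$\E\av{w,\cS_0[G_0^2]w}=\av{R_0Q}\to0$. Since $0\le\cS_0[G_0^2]\le C$ w.o.p.,
\eqref{eq:x} gives $\E\|\cS_0[G_0^2]x\|^2\to0$.

Take the first relation of Lemma~\ref{lem:res}(c) for $X_0$ between the vectors $x$ and
$y$. By part (a), $\|(\cS_0[G_0]-H_0)G_0\|\le CN^{-\varepsilon}$ w.o.p. We obtain
\[
\E\|G_0y\|^2=\av{x,M_0y}+o(1)\bigl(1+(\E\|G_0y\|^2)^{1/2}\bigr).
\]
By part (b), $\E G_0y=M_0y=x+o(1)$. Therefore
\begin{equation}\label{eq:Gy}
\E\|G_0y-w/\beta\|^2\to0 .
\end{equation}

\emph{Step 4 (the eigenvalue equation).}
Put $q_{11}=\av{y,G_0(z)y}$, $q_{12}=\av{y,G_0(z)\xi}$ and $q_{22}=\av{\xi,G_0(z)\xi}$.
Condition on $X_0$ and recall that $\|G_0\|=o(\sqrt N)$. Then $\|G_0\xi\|^2$ has mean
$\av{PG_0^2}=\chi+o_P(1)$ and variance $o_P(1)$. Also, $\av{u,G_0\xi}$ has variance $o(1)$
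uniformly over deterministic unit vectors $u$. By \eqref{eq:flat} and \eqref{eq:Gy}, the
following hold up to $o_P(1)$, uniformly on the window:
\[
q_{11}=\beta^{-1},\qquad q_{12}=q_{12}'=0,\qquad q_{11}'=-\beta^{-2},\qquad q_{22}'=-\chi .
\]
So $F(z)=(1-q_{12})^2/q_{11}-q_{22}$ has derivative $1+\chi+o_P(1)$ on the window.

W.o.p., $\lambda=\lambda_1(X)$ lies in the window, and
$v=G_0(\lambda)\bigl(\av{y,v}\xi+\av{\xi,v}y\bigr)$. Inner products with $y$ and $\xi$ give
$F(\lambda)=0$ and $\av{\xi,v}=(\beta+o_P(1))\av{y,v}$. Hence $v$ is proportional to
$w+G_0\xi+o_P(1)$, whose squared norm is $1+\chi+o_P(1)$. Since $\alpha=1/(1+\chi)$,
\begin{equation}\label{eq:vl}
v=\pm\sqrt\alpha\,(w+G_0\xi)+o_P(1),\qquad
\lambda-\bar\lambda=-\alpha F(\bar\lambda)+o_P(N^{-1/2}).
\end{equation}
The second relation uses $\lambda-\bar\lambda=O_P(N^{-1/2})$. The first proves both
eigenvector claims of the theorem.

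\emph{Step 5 (fluctuations).}
Now evaluate at $z=\bar\lambda$. By \eqref{eq:flat}, both \eqref{eq:Gy} and
\eqref{eq:ui} for $R_0$ remain valid there. The gradient of
$q_{11}-\beta^{-2}\av{w,X_0w}$ has norm at most
$2N^{-1/2}\|G_0yy^{\top}G_0-\beta^{-2}ww^{\top}\|_\HS$ w.o.p. The $L^1$ Poincar\'e
inequality gives
\[
q_{11}-\E q_{11}=\beta^{-2}\av{w,X_0w}+o_P(N^{-1/2}).
\]
Given $X_0$, the variance of $q_{12}$ is $\|PG_0y\|^2/N=o_P(1/N)$, since $Pw\to0$. The
conditional mean $\av{PG_0}$ of $q_{22}$ has gradient $O(1/(N\delta))$ w.o.p., so its
fluctuations are $o_P(N^{-1/2})$. Thus
\begin{equation}\label{eq:two}
-F(\bar\lambda)=\text{const}+\av{w,X_0w}+\bigl(q_{22}-\av{PG_0}\bigr)+o_P(N^{-1/2}).
\end{equation}
Given $X_0$, the bracket is a centered Gaussian quadratic form. Its variance is
$2\av{(PG_0P)^2}/N=(2\chi+o_P(1))/N$, by \eqref{eq:ui}. Since $\|G_0\|=o(\sqrt N)$, it is
asymptotically normal conditionally on $X_0$.

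The term $\av{w,X_0w}$ is Gaussian. Since $Pw\to0$, its variance is
$\frac4N\sum_iw_i^2\av{P_iw,\hat TP_iw}+o(1/N)$. As $\max_j|w_j|\to0$, we may replace $P_i$
by $Q=Q_{N-i}$. Since $\hat Tw=w+o(1)$,
\[
\av{Qw,\hat TQw}=\|Qw\|^2-\av{Qw,\hat T(I-Q)w}+o(1).
\]
For $\gamma>1$ the cross term is at most
$\sum_{t\ge1}\hat d_t\min(1,t\max_jw_j^2)=o(1)$. For $\gamma=1$ it is at most
$\pi/\sigma=o(1)$, by Hilbert's inequality. Finally
$\sum_iw_i^2\sum_{j>i}w_j^2\to\frac12$. So $N\Var\av{w,X_0w}\to2$.

By \eqref{eq:vl} and \eqref{eq:two}, $\sqrt N(\lambda-\bar\lambda)$ converges, after a
deterministic shift, to a centered normal law of variance $\alpha^2(2+2\chi)=2\alpha$. It
has mean zero and is uniformly sub-Gaussian. So the shift tends to $0$ and the variance
converges. This completes the proof of Theorem~\ref{thm:short}.\qed

\section{Concluding Remarks}

The fourth-moment transition of \cite{HK} is the case $p=4$ of a continuum of transitions
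at $\gamma=1-2/p$. They accumulate at $\gamma=1$, above which the largest eigenvalue stays
bounded. The Gaussian character of the edge persists beyond this point, up to $\gamma_*$.
Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Regimes of the largest eigenvalue. The overlap is the limit of $\av{w,v}^2$, with
$w$ as in Theorems~\ref{thm:long} and~\ref{thm:short}; in the last column $w$ is any
deterministic unit vector.}
\label{tab}
\smallskip
\begin{tabular}{lcccc}
\hline\hline
 & $0<\gamma<1$ & $\gamma=1$ & $1<\gamma<\gamma_*$ & $\gamma\ge\gamma_*$\\
\hline
Leading term & $\sqrt{\kappa_1}\,N^{(1-\gamma)/2}$ & $\sqrt{2\log N}$
 & $\tau\sqrt\sigma$ & $\tau\sqrt\sigma$\\
Variance & $s_\gamma^2N^{-\gamma}$ & $2(\log N)/N$ & $2\sigma\alpha/N$ & $o(1/N)$\\
Limit law & Gaussian & Gaussian & Gaussian & not determined here\\
Overlap & $1/2$ & $1/2$ & $\alpha$ & $0$\\
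\hline\hline
\end{tabular}
\end{table}

Equation~\eqref{eq:sce} differs from the scalar equation proposed in \cite[Eq.~(15)]{HK}.
Expanded at infinity, the latter gives the fourth moment $2+2\sum_{t\ge1}d_t^2$, whereas
the value proved in \cite{HK} is $2+\frac43\sum_{t\ge1}d_t^2$. It therefore does not
describe this ensemble exactly, and we have not used it.

A rough quadrature, which enters no proof, suggests that $\gamma_*$ lies between $1.6$ and
$1.7$. We expect the TW law for $\gamma>\gamma_*$ but have not proved it, and we have not
determined the law at $\gamma_*$.

\section*{Appendix A. Proof of Lemma~\ref{lem:res}}

The map $X\mapsto G$ is $4\delta^{-2}$-Lipschitz in Hilbert--Schmidt norm. So $G$ and its
derivatives are polynomially bounded in $N$, and events excluded w.o.p.\ contribute
$O(N^{-m})$ to all expectations below. We omit these terms.

(a) The function $\av{G^2}^{1/2}$ is $8N^{-2\varepsilon}$-Lipschitz in the Gaussian
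coordinates. This gives the claims on $\av{G^2}$. For deterministic $B$, the gradient of
$\av{GB}$ is then w.o.p.\ at most
\[
2N^{-3/2}\|GBG\|_\HS\le C\|B\|/(N\delta)=C\|B\|N^{-1/2-\varepsilon}.
\]
The $L^m$ Poincar\'e inequality gives $|\av{(G-M)B}|\le\|B\|N^{-1/2}$ w.o.p. Apply this to
the $2N$ matrices $B(I-Q_\ell)$ and $BC_i$, and use \eqref{eq:abel} and \eqref{eq:Sb}. We
get
\begin{equation}\label{eq:fluc}
\|\cS[(G-M)B]\|\le C\|B\|N^{-1/2}\qquad\text{w.o.p.}
\end{equation}
Also $\|\cS[M]-H\|\le CN^{-1/2}$ by \eqref{eq:Sb}. This proves (a).

(b) Gaussian integration by parts gives $\E XG^k=\sum_{j=1}^k\E\,\cS[G^j]G^{k+1-j}$. Hence
\begin{equation}\label{eq:ibp}
(z-H)\E G^k=\E\Bigl[G^{k-1}+(\cS[G]-H)G^k+\sum_{j=2}^k\cS[G^j]G^{k+1-j}\Bigr].
\end{equation}
For $k=1$, part (a) gives $(z-H)M=I+O(N^{-\varepsilon})$; now transpose. The symmetric
matrix $M^{1/2}(z-H)M^{1/2}$ has the same spectrum as $M(z-H)$, which gives the two-sided
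bound. Finally $M\ge c$, because $\|X\|\le5$ w.o.p.

(c), (d) The first relation in (c) is \eqref{eq:ibp} with $k=2$. For $k\ge2$, multiply
\eqref{eq:ibp} on the left by $YM$, with $Y$ deterministic and bounded, and take the
normalized trace. Recall that $\|M\|N^{-1/2}\le2N^{-\varepsilon}$. By \eqref{eq:fluc}, the
term $j=k$ is w.o.p.
\[
\av{\cS[GYM]G^k}=\av{\cS[MYM]G^k}+O(N^{-\varepsilon})\av{G^k}.
\]
Using (a) and (b) as well, we get
\begin{multline*}
\bigl\langle(Y-\cS[MYM])\E G^k\bigr\rangle=\av{YM\,\E G^{k-1}}\\
+\sum_{j=2}^{k-1}\E\av{YM\cS[G^j]G^{k+1-j}}+O(N^{-\varepsilon})\E\av{G^k},
\end{multline*}
uniformly in $Y$. For $k=2$ this is the second relation in (c), by duality.

For (d), log-convexity of moments gives $\av{G^j}\av{G^{k+1-j}}\le\av{G^2}\av{G^{k-1}}$ for
$2\le j\le k-1$. With (a) and \eqref{eq:Sb}, we obtain
$\E\av{G^k}\le C_k\|M\|\,\E\av{G^{k-1}}$. By H\"older's inequality,
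$(\E\av{G^k})^{1/k}\le C_k\|M\|$. On the other hand,
$\av{G^k}\ge N^{-1}(2(z-\bar\lambda))^{-k}$ w.o.p. Take $k>2/\varepsilon$.\qed

\section*{Appendix B. Proof of Lemma~\ref{lem:gap}}

Put $D=\cD[M]$ and $b=\av M-z$. Then $z-H=D-b$, so $b<\epsilon_1$ and
\begin{equation}\label{eq:MD}
\tfrac12M\le(D-b)^{-1}\le2M .
\end{equation}
We already know that $\epsilon_1\to0$.

\emph{Step 1 (coercivity).}
Let $t_{jk}=(\min(j,k)-\frac12)/N$ and $k_j=1-\sum_k\hat T_{jk}\ge0$. The off-diagonal
entries of $\cD[I]$ are $-t_{jk}\hat d_{|j-k|}$, and its diagonal entries are at least
$1-\hat d_0$. Hence
\begin{align}
\av{u,\cL u}&=\sum_jk_ju_j^2+\sum_{j<k}\hat d_{k-j}(u_j-u_k)^2,\label{eq:dir}\\
\av{u,\cD[I]u}&\ge\sum_jk_ju_j^2+\sum_{j<k}\hat d_{k-j}
\bigl[t_{jk}(u_j-u_k)^2+(1-t_{jk})(u_j^2+u_k^2)\bigr].\notag
\end{align}
The bracket is at least $\frac12(u_j-u_k)^2$. It is also at least
$\Lambda_{jj}u_j^2+\Lambda_{kk}u_k^2$, and $\sum_{k\ne j}\hat T_{jk}\ge c$. Since $M\ge c$
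and $\cD$ preserves positivity,
\begin{equation}\label{eq:coer}
D\ge c(\cL+\Lambda).
\end{equation}
This proves the first claim of (c). Also $D_{jk}\le0$ for $j\ne k$, and
$D_{jk}\le-c\,\hat d_{|j-k|}$ if in addition $j,k>N/2$.

\emph{Step 2 (counting, $1<\gamma<2$).}
Let $\nu=\gamma/(\gamma-1)>2$. Positivity of the entries gives
$(\hat T^n)_{jj}\le\int\hat f^n$. By \eqref{eq:low} below,
$1-\hat f\ge c|\theta|^{\gamma-1}$. Therefore $(\cL^{-1})_{jj}\le C$ and
$(e^{-\cL/E})_{jj}\le CE^{1/(\gamma-1)}$. The first bound gives
$w_j^2\le C\av{w,\cL w}$, which completes (c). The second bound, \eqref{eq:coer} and the
Golden--Thompson inequality give
\begin{equation}\label{eq:count}
\#\{j:\epsilon_j\le E\}\le C\Tr\bigl(e^{-\cL/E}e^{-\Lambda/E}\bigr)\le CNE^\nu .
\end{equation}

We have $(D-b)^{-1}\le2D^{-1}+(D-b)^{-1}\mathbf 1(D\le2\epsilon_1)$. The first term has
bounded diagonal entries. By Cauchy--Schwarz, \eqref{eq:MD}, \eqref{eq:count} and
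$\av{M^2}\le K$, the second has normalized trace at most $C\epsilon_1^{\nu/2}$. So
\eqref{eq:test} becomes
\[
\epsilon_1\le C\ell^{1-\gamma}+C\ell/N+C\epsilon_1^{\nu/2}.
\]
Since $\nu>2$ and $\epsilon_1\to0$, the last term can be absorbed. The choice
$\ell=\lceil N^{1/\gamma}\rceil$ gives $\epsilon_1\le CN^{-1/\nu}$.

By \eqref{eq:count}, $\epsilon_j-b\ge c(j/N)^{1/\nu}$ for all but $O(1)$ indices. Thus
$\av{M^p}\le C+C\delta^{-p}/N$ for $p<\nu$. This is bounded for $p$ slightly above $2$,
proving (a).

\emph{Step 3 (counting, $\gamma=1$).}
Split $\hat T$ at lag $N^{1-\varepsilon}$. The short-range part has norm at most
$1-\varepsilon+o(1)$. The rest has squared Hilbert--Schmidt norm $O(N^\varepsilon)$. So
$\cL$ has $O(N^\varepsilon)$ eigenvalues below $\varepsilon/2$. By \eqref{eq:coer} and
\eqref{eq:MD}, $\av{M^p}\le C+CN^{\varepsilon-1}\delta^{-p}$. This is again bounded for $p$
slightly above $2$. Finally, $w=\hat Tw+o(1)$, and the rows of $\hat T$ have Euclidean norm
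$O(1/\sigma)$. This completes (c).

\emph{Step 4 (the gap).}
Suppose that $\epsilon_2-\epsilon_1<\Delta$. By the choice of $\varepsilon$,
$\Delta=o(N^{-1/\nu})$ for $\gamma>1$, and $\Delta=o(N^{-1/4})$ for $\gamma=1$. So
$\epsilon_2\le CN^{-1/\nu}$ in the first case and $\epsilon_2\to0$ in the second.

By continuity, the span of the two lowest eigenvectors of $D$ contains a unit vector
$u=u_+-u_-$ whose positive and negative parts satisfy $\|u_\pm\|^2=\frac12$. The
off-diagonal entries of $D$ are nonpositive, so
\begin{equation}\label{eq:pf}
\av{u_\pm,Du_\pm}\le\epsilon_2,\qquad
\epsilon_2-\epsilon_1\ge\av{u,Du}-\av{|u|,D|u|}=-4\av{u_+,Du_-}.
\end{equation}

For $\gamma>1$ let $m=\lceil C_1N^{1/\gamma}\rceil$ and $\ell=\lceil c_1N^{1/\gamma}\rceil$,
with $C_1$ large and $c_1$ small. For $\gamma=1$ let $m=\lfloor N/2\rfloor$ and
$\ell=\lceil N^{3/4}\rceil$. Since $\av{u_\pm,\Lambda u_\pm}\le C\epsilon_2$, we have
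$\|Q_mu_\pm\|^2\ge\frac14$. Put $q=\sum_{\ell\le t<m/2}\hat d_t$. In \eqref{eq:dir}, keep
only pairs among the last $m$ coordinates at distance at least $\ell$. This gives
\[
C\epsilon_2\ge\av{u_\pm,\cL u_\pm}\ge\tfrac14q-\hat d_\ell\,\|Q_mu_\pm\|_{\ell^1}^2 .
\]
For $\gamma>1$, $q\ge c\,c_1^{1-\gamma}N^{-1/\nu}$, and for $\gamma=1$, $q\to\frac18$. In
both cases $q\ge8C\epsilon_2$, provided $c_1$ is small. So
$\|Q_mu_\pm\|_{\ell^1}^2\ge q/(8\hat d_\ell)$. Now \eqref{eq:pf} gives
$\epsilon_2-\epsilon_1\ge cq\,\hat d_m/\hat d_\ell$. This is at least $cN^{-1/\nu}$ for
$\gamma>1$ and at least $cN^{-1/4}$ for $\gamma=1$. Either bound contradicts our
supposition, so (b) holds.\qed

\section*{Appendix C. Proof of Proposition~\ref{prop:thr}}

Let $\gamma>1$. Put $r_n=\int\hat f^n$ and $r=\sum_{n\ge1}r_n=\Phi'(1^-)$. Then $\alpha>0$
if and only if $\Psi<1$, where
\[
\Psi=2rJ(1)=2r\int_0^1\exp\Bigl(-2\sum_{n\ge1}r_n\frac{1-s^n}n\Bigr)ds .
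\]

\emph{Step 1 (the two ends).}
The Dirichlet kernel of order $n$ is at most $\min(2n+1,\pi/\theta)$ for $0<\theta\le\pi$.
Summation by parts gives
\[
\sigma-f(\theta)\ge\sum_{n\ge0}(d_n-d_{n+1})\Bigl(2n+1-\frac\pi\theta\Bigr)_+
\ge2\int_{\pi/(2\theta)}^\infty\Bigl(x+\frac32\Bigr)^{-\gamma}dx .
\]
Since $\sigma\le(\gamma+1)/(\gamma-1)$, we get
\begin{equation}\label{eq:low}
1-\hat f(\theta)\ge\frac2{\gamma+1}\Bigl(\frac{|\theta|}{2\pi}\Bigr)^{\gamma-1}.
\end{equation}
In particular $\Phi(1)<\infty$. By dominated convergence, $r$ and $\Psi$ are continuous on
$(1,2)$. On that interval $1+r=\int(1-\hat f)^{-1}\le(\gamma+1)2^{\gamma-2}/(2-\gamma)$. For
$\gamma\le7/6$ this gives $r<\frac12$, and hence $\Psi<1$. For $\gamma\ge2$ we have
$1-\hat f\le C|\theta|$, so $r=\infty$ and $\alpha=0$. By Fatou's lemma, $r\to\infty$ as
$\gamma\uparrow2$.

\emph{Step 2 (monotonicity while $r\le1$).}
The number $r_n$ is the $n$-step return probability of the walk with step law
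$\hat d_{|t|}$. We use Birnbaum's peakedness argument \cite{Bir}. The likelihood ratios are
monotone, so the modulus of a step decreases stochastically as $\gamma$ grows. Convolutions
of symmetric unimodal laws on $\mathbb Z$ are symmetric unimodal. Replacing one step at a
time shows that $r_n$ is nondecreasing in $\gamma$. Also $r_1=1/\sigma$ is strictly
increasing. So $\{\gamma:r\le1\}=(1,\gamma_1]$ for some $\gamma_1<2$.

Regard $\Psi$ as a function on the convex set of nonnegative sequences with $0<r\le1$. Let
$\mathbf E$ be the mean with respect to the normalized integrand of $\Psi$. That integrand
is strictly increasing in $s$, so
\[
\partial_{r_n}\log\Psi=\frac1r-2\,\mathbf E\frac{1-s^n}n\ge1-2\,\mathbf E(1-s)>0 .
\]
Hence $\Psi$ is strictly increasing on $(1,\gamma_1]$.

\emph{Step 3 ($\Psi>1$ on $[\gamma_1,2)$).}
Put $\psi(s)=2\sum_nr_n\bigl(1-s-(1-s^n)/n\bigr)\ge0$, and let $dm=2e^{2s}ds$ on $[0,1]$.
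Since $r\ge1$,
\[
e^{2r}(\Psi-1)+1=2r\int_0^1e^{2rs}(e^{\psi}-1)\,ds\ge\int_0^1(e^\psi-1)\,dm .
\]
We have $\int_0^1\psi\,dm=\sum_na_nr_n$, where $a_n$ is increasing and
\[
a_1=0,\qquad a_2=\frac{e^2-5}2,\qquad a_3=\frac{3e^2-11}6,\qquad a_4=\frac{3e^2-13}4 .
\]
Comparison with $\gamma=2$ gives
\[
r_1\le\frac1{\pi^2/3-1}<\frac7{16},\qquad
r_3\le r_2\le\frac{\pi^4/45-1}{(\pi^2/3-1)^2}<\frac29 .
\]
Therefore $\int_0^1\psi\,dm\ge\frac9{16}a_4-\frac29(2a_4-a_2-a_3)>0.94$. The mass of $m$ is
$e^2-1<6.4$. Using $e^\psi-1\ge\psi+\psi^2/2$ and Cauchy--Schwarz,
\[
\int_0^1(e^\psi-1)\,dm\ge0.94+\frac{0.94^2}{12.8}>1 .
\]
So $\Psi>1$ on $[\gamma_1,2)$. By Steps 1 and 2, $\Psi$ crosses $1$ exactly once, at a point
$\gamma_*\in(7/6,\gamma_1)$.\qed

\end{document}
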